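# Zero Herd Immunity Threshold in a Mean-Field SIS Game with Costly Partner Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Xu's link formation game, self-interested agents keep a Susceptible-Infected-Susceptible (SIS) epidemic alive unless a large fraction of them is immunized. Those agents choose how many links to form, while their partners are continually reshuffled. We let them also choose which partners to keep. The population is a continuum of homogeneous agents, links are directed, nobody observes anyone else's health or immunization status, and an infection erases the agent's contact list and memory. When a new contact has a small positive cost, we prove that perfectly immunizing any positive fraction of the agents ends the epidemic in every Nash equilibrium. This holds for all infection, curing and discount rates and for general concave utility. When contacts are free, we prove that no endemic steady state exists. Finally, suppose that agents want an integer number $W\ge2$ of links, are sufficiently impatient relative to the value of the last link, and face a sufficiently contagious virus. We exhibit an equilibrium that is endemic without immunization and has asymptotically $\varepsilon^{1-W}/(W-1)$ infections per capita when a small fraction $\varepsilon$ is immunized.

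## I. Introduction

A network operator who wants to end an epidemic must know how many agents to immunize. Strategic behavior is usually thought to make the answer larger, because agents give up their precautions as the infection becomes rare.

Xu [1] made this precise for foresighted agents who form directed links. Let $\beta$ be the infection rate per link, $\delta$ the curing rate, and $W>\delta/\beta$ the number of links that an agent wants when there is no risk. In the equilibrium of [1] the epidemic never dies out. By the same argument it survives the immunization of any fraction below $1-\delta/(\beta W)$, which tends to one as $W$ grows. The analysis assumes strong mixing, and [1] names the identity of agents as something that future work should take into account.

Identity matters even when health is private. An agent who has stayed healthy has learned something about its partners, and strong mixing forces it to throw this knowledge away. We study the game in which the agent may use it. Our setting is a homogeneous mean-field population in which recovery resets the agent. The findings are as follows.

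- **The herd immunity threshold is zero.** Suppose that drawing a contact costs $c$, with $0<c<u(1)/(\rho+\delta+\beta)$, where $u$ is the utility of links and $\rho$ is the discount rate. If any fraction $\varepsilon>0$ is secretly immunized, then in every Nash equilibrium the number of infections per capita is finite and the prevalence tends to zero (Theorem 1). Equilibria exist (Theorem 2).
- **Some immunization can be necessary, and its effect can be computed.** For integer $W\ge2$ with $(W-1)\beta>\delta$, and under an explicit condition on impatience and marginal utility, keeping one's partners is an equilibrium. It is endemic at $\varepsilon=0$ and has $(1+o(1))\varepsilon^{1-W}/(W-1)$ infections per capita as $\varepsilon\downarrow0$ (Theorem 3).
- **The steady-state conclusion does not need the cost.** If $c=0$ and $\varepsilon>0$, there is no endemic steady state (Theorem 4). This reverses the conclusion of [1] for the type of equilibrium studied there.

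The mechanism is simple. An agent whose contacts will never again be infected is itself safe forever, and so becomes a safe contact for others. The immunized agents seed this process. The difficulty is to show that rational agents do not destroy it by turning to strangers again and again. In a nonstationary epidemic, good news about a partner's past can be bad news about its future. We show that in equilibrium this can justify only a bounded number of new contacts.

Section II reviews earlier work and Section III defines the game. Section IV treats fixed strategies. Section V treats strategic agents and optimal protection, and Section VI concludes.

## II. Related Work

The closest work is [1], from which we take the directed links, the private states, the implicit cost of infection and the immunization problem. The idea that self-interest obstructs eradication goes back at least to the vaccination games of [2], [3]. Distancing games [4], including recent work on their equilibria [5], let agents choose a level of contact in a well-mixed population. In [6], sufficiently noisy choices stabilize the disease-free state when the reproduction number is below two. Our agents are fully rational, and the reproduction number is arbitrary.

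Adaptive network models [7] let healthy nodes rewire away from infected neighbors. Shaw and Schwartz [8] found that rewiring greatly reduces the amount of vaccine needed, and Peng et al. [9] observed that vaccinated nodes accumulate links. These papers are the nearest precedent for our mechanism. Rigorous results on related contact processes appear in [10], [11]. In all of these models, nodes react to the current health of their neighbors by a prescribed rule. Here that health is hidden, and the rule is determined in equilibrium.

The protective effect of lasting partnerships is known from pair formation models [12]. Greenwood et al. [13] simulate an equilibrium model of HIV with a choice between short and long relationships. Goyal et al. [14] study one-shot network formation with immunization. We know of no earlier proof that an arbitrarily small immunized fraction ends an SIS epidemic in all equilibria of a game with hidden health states.

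Two of our tools have classical sources. Lemma 1 is a correlation inequality in the spirit of Harris [15]. Lemma 4 uses the martingale approach to inhomogeneous Markov chains due to Blackwell [16]. Both are proved below.

## III. Model

### A. Setting

There is a unit mass of agents, and time is continuous. An agent's health is a right-continuous path $X_t\in\{0,1\}$, with $1$ meaning infected. Let $\mu$ be the law of the path of a uniformly sampled agent. The symbols $\mathbb P$ and $\mathbb E$ refer to $\mu$, and $\theta(t)=\mathbb EX_t$ is the prevalence.

A fraction $\varepsilon$ is immunized and has $X\equiv0$. A fraction $\theta_0\in(0,1-\varepsilon]$ is infected at time $0$. No agent observes the health, immunization status or links of another.

**Healthy agent.** At any time the agent may pay $c\ge0$ to draw a contact uniformly from the population. It links to each of its contacts with an intensity in $[0,1]$. Intensities can be changed freely, so a contact can be set aside and used again later.

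A total intensity $a\le W$, where $W\ge1$, yields flow utility $u(a)$. We assume that $u$ is concave, nondecreasing and Lipschitz on $[0,W]$, with $u(0)=0<u(1)$, and we write $\bar u=u(W)$. This includes the net utility of [1], restricted to the range below its maximizer.

**Infected agent.** The agent has no links and earns nothing. It recovers at rate $\delta>0$. Recovery resets it, so that it begins a new *healthy spell* with no contacts and no memory of earlier spells.

**Infection.** A link of intensity $a_k$ to an infected contact infects its owner, if not immunized, at rate $\beta a_k$, where $\beta>0$. It has no effect on the contact. As our mean-field assumption, the paths of an agent's contacts are independent samples from $\mu$. The choices of immunized agents affect nobody else, so we leave them out of the game.

### B. Strategy and long-term utility

During a spell, the agent learns only that it is still healthy. A *plan* $\pi$ for a spell starting at $s$ therefore consists of:

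- finitely or infinitely many draw times $s\le t_1\le t_2\le\cdots$;
- measurable intensities $a_k(t)\in[0,1]$, vanishing before $t_k$, with $a(t)=\sum_ka_k(t)\le W$.

Since $\theta(t)$ is deterministic, this covers agents who observe the prevalence. Define

$$Z_k(t)=e^{-\beta\int_s^ta_k(r)X_r\,dr},\qquad F_k(t)=\mathbb EZ_k(t),\qquad S(t)=\prod_kF_k(t).$$

The spell ends at a time $\tau$ with survival function $S$ and hazard rate

$$h(t)=\beta\sum_ka_k(t)\frac{\mathbb E[X_tZ_k(t)]}{F_k(t)}\le\beta W.\tag{1}$$

Strong mixing is the limit of using $K\to\infty$ contacts at intensity $a/K$ each.

Let $\rho>0$ be the discount rate. The values of a newly healthy agent and of an infected agent satisfy $V_H(s)=\sup_\pi U(\pi)$ and $V_I(t)=\int_t^\infty\delta e^{-(\rho+\delta)(r-t)}V_H(r)\,dr$, where $U(\pi)$ is the expectation of

$$\int_s^\tau e^{-\rho(t-s)}u(a(t))\,dt-c\sum_{t_k<\tau}e^{-\rho(t_k-s)}+e^{-\rho(\tau-s)}V_I(\tau).$$

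These equations define a contraction, and their bounded solution lies in $[0,\bar u/\rho]$. A plan that attains $V_H(s)$ is called *optimal*.

Put $g=\delta(V_H-V_I)$. A healthy agent can imitate an infected one by idling for an exponential time, so $0\le g\le\delta\bar u/\rho$. Since $V_I'=\rho V_I-g$, we have $U(\pi)=V_I(s)+\nu([s,\infty))$ for the signed measure

$$\nu(dt)=e^{-\rho(t-s)}S(t)\Big[\big(u(a(t))-g(t)\big)dt-c\sum_k\mathbf 1_{t_k}(dt)\Big],\tag{2}$$

where $\mathbf 1_{t_k}$ is the unit mass at $t_k$.

### C. Solution concept

A *strategy* $\sigma$ assigns, measurably, a distribution $\sigma_s$ over plans to each starting time $s$. A law $\mu$ is *consistent* with $\sigma$ if a population that uses $\sigma$ against contacts drawn from $\mu$ has path law $\mu$.

Every strategy has exactly one consistent law. Indeed, suppose that two contact laws are at total variation distance $d(t)$ on $[0,t]$. Their hazards (1) differ by at most $2\beta We^{\beta t}d(t)$. By coupling, the resulting path laws are at distance at most $2\beta W\int_0^te^{\beta r}d(r)\,dr$. Picard iteration therefore converges to a unique fixed point.

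**Definition 1.** A strategy $\sigma$ with consistent law $\mu$ is a *Nash equilibrium* if $\sigma_s$ is concentrated on optimal plans against $\mu$, for $s=0$ and for almost every $s>0$.

We will often use *regeneration*: at a fixed time or stopping time at which the agent is infected, its past and future are conditionally independent given that time. This holds because recovery is memoryless and resets the agent.

## IV. Epidemics Under Fixed Strategies

### A. Bounded contact lists

Note that $\delta\int_0^\infty\theta(t)\,dt$ is the number of infection episodes per capita.

**Proposition 1.** *If $\varepsilon>0$ and every plan in use draws at most $N$ contacts, then*

$$\delta\int_0^\infty\theta(t)\,dt\le\int_\varepsilon^1x^{-N}dx\qquad\text{and}\qquad\theta(t)\to0.$$

*Proof.* Let $x(s)=\mathbb P(X_t=0\text{ for all }t\ge s)$, so that $x(0)\ge\varepsilon$. A plan starting at $s$ has $F_k(\infty)\ge x(s)$ for each $k$, and hence $S(\infty)\ge x(s)^N$. Spells start at rate $\delta\theta(s)$, so $x'\ge\delta\theta x^N$ almost everywhere. Dividing by $x^N$ and integrating gives the bound. Since $\theta$ is integrable and Lipschitz, it tends to zero. ∎

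### B. The loyal strategy

Let $W$ be an integer. The *loyal strategy* draws $W$ contacts at the start of each spell and uses all of them at full intensity until infection.

For a measurable $w:[0,\infty)\to[0,1]$, put $Z_w=e^{-\beta\int_0^twX}$ and $q_w(t)=\mathbb E[X_tZ_w]/\mathbb EZ_w$. This is the probability that a contact is infected at $t$, given that it has been used with intensity $w$ and has not transmitted. For $w=\mathbf 1_{[s,t]}$, write $q(s,t)=q_w(t)$ and $F(s,t)=\mathbb EZ_w$.

**Lemma 1.** *Under the law consistent with the loyal strategy, $q_w(t)$ is pointwise nonincreasing in $w$.*

*Proof.* We show that the property survives one step of the Picard iteration, started from the all-healthy path. It then passes to the limit.

Let $L_t$ be the starting time of the agent's current spell, with $L_t=-\infty$ for immunized agents and $L_t=+\infty$ for infected ones. This is a Markov chain. Its infection rate in a finite state $y$ is $h(y,t)=\beta Wq(y,t)$, computed from the previous iterate. This rate is nondecreasing in $y$ by hypothesis.

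Any such chain is monotone, even with a time-dependent recovery rate. To couple two copies in order, infect the higher one whenever the lower one is infected, and let two infected copies recover together. It follows that

$$\varphi(y,r)=\mathbb E\big[e^{-\beta\int_r^twX}\mid L_r=y\big]$$

is nonincreasing in $y$.

Now reweight the law by $Z_w$. The reweighted chain has infection rate $h(y,r)\varphi(+\infty,r)/\varphi(y,r)$, which is again nondecreasing in $y$. So it is monotone too. Infection is its top state, and therefore $\operatorname{Cov}_w(X_r,X_t)\ge0$ under the reweighted law, for all $r\le t$. The derivative of $q_w(t)$ in a direction $v\ge0$ is $-\beta\int_0^tv(r)\operatorname{Cov}_w(X_r,X_t)\,dr\le0$. ∎

**Proposition 2.** *Let $W\ge2$ be an integer, let $(W-1)\beta>\delta$, and fix $\theta_0\in(0,1)$. Under the loyal strategy:*

1. *If $\varepsilon=0$, then $\liminf_{t\to\infty}\theta(t)\ge1-\delta/((W-1)\beta)>0$.*
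2. *As $\varepsilon\downarrow0$, $\ \delta\int_0^\infty\theta(t)\,dt\sim\varepsilon^{1-W}/(W-1)$.*

*Proof.* Write $q=q(s,t)$ and $w=\mathbf 1_{[s,t]}$. Differentiation gives

$$\partial_tq=-\beta q(1-q)-\delta q+\mathbb E[Z_w\,h(L_t,t);X_t=0]/F(s,t).$$

Healthy agents with $L_t\ge s$ have hazard at least $\beta Wq$ by Lemma 1. Those with $L_t<s$ have $Z_w=1$. Hence

$$\partial_tq\ge q\Big[(W-1)\beta(1-q)-\delta-\beta W\,\frac{\mathbb P(L_t<s)}{F(s,t)}\Big].\tag{3}$$

If $\varepsilon=0$ and $s=0$, the last term vanishes. Since $\theta(t)\ge q(0,t)$, part 1 follows.

The upper bound in part 2 is Proposition 1. For the lower bound, fix $M>2$ and put $T=\varepsilon^{-1/2}$. Let $b(s)=\mathbb P(X=0\text{ on }[s,s+T])$, and let $s^*$ be the first time with $b\ge M\varepsilon$. This time is finite, because every agent is eventually healthy forever. Set

$$\omega=\tfrac12\big((W-1)\beta-\delta\big),\qquad A=\frac{\beta W(M+1)}{\omega},\qquad z_0=\min\Big\{\theta_0,\frac{\omega}{(W-1)\beta}\Big\}.$$

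Note that $(1+\delta T)(A\varepsilon)^W=o(\varepsilon)$.

*Step 1: long spells are rare.* Let $r(t)=\min\{r\in[0,t]:F(r,t)\ge A\varepsilon\}$. This function is continuous and nondecreasing. A spell starting before $r(t)$ lasts until $t$ with probability at most $(A\varepsilon)^W$.

Suppose that $r=r(t)\le s^*+T$. If $r\le T$, then $\mathbb P(L_t<r)\le\varepsilon+o(\varepsilon)$. Otherwise $\mathbb P(L_t<r)\le b(r-T)+o(\varepsilon)$. In both cases the probability is at most $(M+1)\varepsilon$ for small $\varepsilon$. Thus (3) gives $\partial_tq\ge q[\omega-(W-1)\beta q]$ at the point $(r(t),t)$.

Since $q$ is nondecreasing in its first argument and $q(0,0)=\theta_0$, it follows that $q(r(t),t)\ge z_0$ as long as $r(t)\le s^*+T$. Hence, for $s\le s^*+T$, we have $q(s,t)\ge z_0$ whenever $F(s,t)\ge A\varepsilon$.

Put $T_1=\log(1/\varepsilon)/(\beta z_0)$. As $\partial_tF=-\beta qF$, we obtain $F(s,s+T_1)\le A\varepsilon$. So a spell starting by time $s^*+T$ lasts longer than $T_1$ with probability at most $(A\varepsilon)^W$.

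*Step 2: a contact that does not transmit was almost certainly healthy.* Let $s\le s^*$. Outside an event of probability $o(\varepsilon)$, no spell starting in $[s,s+T]$ lasts longer than $T_1$. In that case, an agent infected at some time in $[s,s+T/2]$ spends at least $\min\{T/4,E_1+\dots+E_J\}$ time infected in $[s,s+T]$. Here $J=\lfloor T/(4T_1)\rfloor$, and the $E_i$ are its successive independent $\mathrm{Exp}(\delta)$ infectious periods. Therefore

$$F(s,s+T)\le\mathbb P(X=0\text{ on }[s,s+T/2])+e^{-\beta T/4}+\Big(\frac\delta{\beta+\delta}\Big)^J+o(\varepsilon).$$

By Step 1, the first term is at most $b(s-T/2)+o(\varepsilon)$ if $s\ge T/2$, and at most $\varepsilon+o(\varepsilon)$ otherwise. With $B(s)=\max_{r\le s}b(r)$, this gives $F(s,s+T)\le B(s)+o(\varepsilon)$ uniformly for $s\le s^*$.

*Step 3: integration.* We have $b(0)=\varepsilon+o(\varepsilon)$ and $b'(s)\le\delta\theta(s)F(s,s+T)^W$. Hence $B'\le\delta\theta\,(B+o(\varepsilon))^W$ almost everywhere on $[0,s^*]$, and

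$$\delta\int_0^{s^*}\theta\ge\big(1-M^{1-W}-o(1)\big)\frac{\varepsilon^{1-W}}{W-1}.$$

Let $M\to\infty$. ∎

Loyalty alone therefore does not end the epidemic. Together with any positive amount of immunization it does, and the leading order of the total damage depends on neither $\beta$ nor $\delta$ when counted in infections.

## V. Epidemics with Strategic Agents

### A. Extinction in every equilibrium

**Theorem 1.** *Let $\varepsilon>0$ and $0<c<u(1)/(\rho+\delta+\beta)$. There is an integer $N$, depending only on $(\beta,\delta,\rho,u,W,c,\varepsilon)$, such that in every Nash equilibrium every optimal plan draws at most $N$ contacts. Consequently, in every Nash equilibrium,*

$$\delta\int_0^\infty\theta(t)\,dt\le\varepsilon^{-N}\qquad\text{and}\qquad\lim_{t\to\infty}\theta(t)=0.$$

The idea is that an agent pays for a stranger only if its idle contacts are worse than a stranger. We show that many such draws would produce many bounded random variables with uniformly negative covariances, which is impossible.

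Throughout, constants depend only on the parameters listed in the theorem and on explicitly named tolerances. The letter $C$ may change from line to line. Write $\Theta(V)=\int_V\theta(t)\,dt$ and $\Lambda=\beta W/\varepsilon$. Since $F_k\ge\varepsilon$, formula (1) gives

$$h(t)\le\Lambda\theta(t),\qquad-\delta\theta\le\theta'\le\Lambda\theta.\tag{4}$$

In particular, $\theta(t)>0$ for all $t$.

**Lemma 2.** *Let $c\ge0$ and $\Delta:=u(1)/(\rho+\delta+\beta)-c>0$. There are $C,T_0,a_0>0$ such that every optimal plan, against any contact law, satisfies for all $t\ge s$*

$$\nu([t,\infty))\ge\Delta e^{-\rho(t-s)}S(t),\qquad|\nu|([t,\infty))\le Ce^{-\rho(t-s)}S(t),\qquad\int_t^{t+T_0}a\ge a_0.$$

*If $c>0$, it draws at most $C$ contacts in any unit interval.*

*Proof.* A healthy agent can draw one contact and use it until it is infected or an independent $\mathrm{Exp}(\delta)$ clock rings. When the clock rings, it acts as if newly recovered. If it is infected first, the same clock serves as its recovery time. This shows that $V_H\ge V_I+\Delta$.

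At any time $t$ an agent can abandon its contacts and act as if newly recovered. Since $S(t)>0$, the continuation of an optimal plan is worth at least $V_H(t)$. This is the first inequality.

Because $g\ge0$ and $u\le\bar u$, it follows that the expected discounted cost of draws from $t$ onward, given survival to $t$, is at most $\bar u/\rho$. This gives the second inequality. Together with $h\le\beta W$, it also bounds the draws per unit time. Finally,

$$\Delta\le\operatorname{Lip}(u)\int_t^{t+T_0}a+\frac{\bar u}{\rho}e^{-\rho T_0},$$

which gives the third inequality for large $T_0$. ∎

Say that $X$ *hits* a set $V$ if $X_t=1$ for some $t\in V$. The next lemma shows that in equilibrium a recently infected agent cannot avoid any substantial set of times.

**Lemma 3.** *For each $\eta>0$ there is $\kappa\in(0,1]$ with the following property. If $V\subset[r,r']$ is a Borel set with $\Theta(V)\ge\eta$, and $\Theta([r,r'])\le2$, then*

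$$\mathbb P(X\text{ hits }V)\ge\kappa\qquad\text{and}\qquad\mathbb P(X\text{ hits }V\mid X_r=1)\ge\kappa.$$

*Proof.* Let $I=\int_r^{r'}X_t\,dt$. Given $X_t=1$, the expected number of infection episodes meeting $[t,r']$ is at most $1+2\Lambda$, by (4). Hence $\mathbb EI^2\le C_0:=4(1+2\Lambda)/\delta$. Cauchy–Schwarz gives $\mathbb P(X\text{ hits }V)\ge\eta^2/C_0$.

Now condition on $X_r=1$. If $V$ meets $[r,r+2T_0]$, the agent is still infected then with probability at least $e^{-2\delta T_0}$.

Otherwise, with probability $1-e^{-\delta T_0}$ it recovers at a time $s\le r+T_0$, and it then almost surely uses an optimal plan. Cut $[s,\infty)$ into consecutive intervals $J_0,J_1,\dots$ of length $T_0$. The set $V$ does not meet $J_0$. Let $V'\subset[r,r']$ be the union of those $J_i$ for which $J_{i+1}$ meets $V$.

By (4), $\theta$ varies by a bounded factor on $J_i\cup J_{i+1}$. Lemma 2 then gives $\int_{V'}a\theta\ge\eta'$ for a constant $\eta'>0$.

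On $[s,r']$ we have $Z_k\ge e^{-\beta I}$, and Jensen's inequality gives $S\ge e^{-2\beta W}$. For any $K>0$, the probability that the spell ends in $V'$ is therefore

$$\int_{V'}Sh\ \ge\ \beta e^{-2\beta W}\int_{V'}a(t)\,\mathbb E[X_te^{-\beta I}]\,dt\ \ge\ \beta e^{-2\beta W-\beta K}\Big(\eta'-\frac{WC_0}{K}\Big).$$

The last step uses $\mathbb E[I;I>K]\le C_0/K$. Take $K=2WC_0/\eta'$. Every point of $V'$ is followed within time $2T_0$ by a point of $V$, and the agent stays infected that long with probability $e^{-2\delta T_0}$. ∎

The next lemma is the main step. Suppose that little information about the past is lost over an interval. Then the agents infected during that interval all have nearly the same expected past. The interval may be arbitrarily long, and $\theta$ may be arbitrarily small on it.

**Lemma 4.** *For each $\gamma>0$ there is $\xi>0$ with the following property. Let $s_1<s_2$, let $Z\in[0,1]$ be determined by $X$ on $[0,s_1]$, and put $M_t=\mathbb E[Z\mid X_r,\ r\ge t]$. If*

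$$\mathbb EM_{s_1}^2-\mathbb EM_{s_2}^2\le\xi,$$

*then there is $\bar m\in[0,1]$ such that $|\mathbb E[ZY]-\bar m\,\mathbb EY|\le\gamma$ for every $Y\in[0,1]$ that is determined by $X$ on $[s_1,\infty)$ and vanishes unless $X$ hits $[s_1,s_2-1]$.*

*Proof.* Let $H$ be the event that $X$ hits $[s_1,s_2-1]$. It suffices to find $\bar m$ with $\mathbb E[|M_{s_1}-\bar m|;H]\le\gamma$.

By regeneration, on $\{X_t=1\}$ the variable $M_t$ equals the continuous function $m(t)=\mathbb E[ZX_t]/\theta(t)$. Fix a small $\zeta>0$. Let $\mathcal B$ be the event that $|M_t-M_{s_2}|>\zeta$ for $t=s_1$ or for some rational $t\in[s_1,s_2]$. Since $M$ is a reversed martingale, Doob's inequality gives $\mathbb P(\mathcal B)\le\xi/\zeta^2$. Outside $\mathcal B$, right-continuity gives

$$|m(t)-M_{s_2}|\le\zeta\quad\text{at every infected time }t\in[s_1,s_2).\tag{5}$$

*Blocks.* Choose $\eta\le1$ with $2\eta(e^\delta+\Lambda)\le\gamma/2$. Starting at $s_1$, cut from $[s_1,s_2)$ as many consecutive half-open blocks $B_1,\dots,B_n$ with $\Theta(B_i)=\eta$ as possible. Let $t^*$ be the left end of $B_n$, or $s_1$ if $n=0$. Then $\Theta([t^*,s_2])\le2\eta$.

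If $t^*\le s_2-1$, then (4) gives $\theta(t^*)\le2\eta e^\delta$. So $X$ hits $[t^*,s_2-1]$ with probability at most $\gamma/2$. It remains to treat the event that $X$ hits $B_1\cup\dots\cup B_{n-1}$, and we may assume that $n\ge2$.

Let $m_i$ be a $\Theta$-median of $m$ on $B_i$. The sets $B_i^+=B_i\cap\{m\ge m_i\}$ and $B_i^-=B_i\cap\{m\le m_i\}$ each have $\Theta$-measure at least $\eta/2$. Let $\kappa$ be given by Lemma 3 for $\eta/2$.

Let $\chi$ be a stopping time which, when finite, is an infected time in a block $B_{i(\chi)}$ with $i(\chi)<n$. Suppose that $|m(\chi)-m_{i(\chi)+1}|>2\zeta$. With conditional probability at least $\kappa$, the agent goes on to hit whichever of $B_{i(\chi)+1}^\pm$ lies on the far side of the median. That violates (5). Hence

$$\mathbb P\big(\chi<\infty,\ |m(\chi)-m_{i(\chi)+1}|>2\zeta\big)\le\mathbb P(\mathcal B)/\kappa.\tag{6}$$

*The medians are close together.* Require $\xi/\zeta^2\le\kappa^2/4$. For $i<n$, apply (6) to the first infected time in $B_i^+$, and then to the first in $B_i^-$. Each of these exists with probability at least $\kappa$. Together with (5), we obtain

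$$|m_i-m_{i+1}|\le2\zeta\qquad\text{and}\qquad\mathbb P(|M_{s_2}-m_{i+1}|\le3\zeta)\ge\kappa/2.$$

Suppose that $m_2,\dots,m_n$ span an interval of length $D$. Since consecutive terms differ by at most $2\zeta$, more than $D/(9\zeta)$ of them are mutually at least $7\zeta$ apart. The corresponding events for $M_{s_2}$ are disjoint. Thus $D\le18\zeta/\kappa$.

*Conclusion.* Apply (6) to the first infected time in $B_1\cup\dots\cup B_{n-1}$, and take $\bar m=m_2$. This gives

$$\mathbb E[|M_{s_1}-\bar m|;H]\le\frac\gamma2+\Big(1+\frac1\kappa\Big)\frac{\xi}{\zeta^2}+4\zeta+\frac{18\zeta}\kappa.$$

Choose $\zeta$ small and then $\xi$ small. ∎

We now express the decision to pay for a stranger as an inequality.

**Lemma 5.** *There are $\alpha,\gamma_1>0$ and $T\ge1$ such that the following holds for every optimal plan and all $j<k$. Put $Z=Z_j(t_k)$. Suppose that $\int_{t_k}^{t_k+T}a_j\le\gamma_1$, and that some $\bar m\in[0,1]$ satisfies*

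$$|\mathbb E[ZY]-\bar m\,\mathbb EY|\le\gamma_1\quad\text{for all }Y=1-Z_k(t),\ t\in[t_k,t_k+T].$$

*Then $\bar m-\mathbb EZ\ge\alpha$ and $1-F_k(t_k+T)\ge\alpha$.*

*Proof.* Modify the plan by omitting draw $k$ and, from time $t_k$ on, giving contact $j$ the intensity $a_k$ in place of $a_j$. For $t\ge t_k$, the survival function is multiplied by

$$R(t)=\frac{\mathbb E[Z\,Z_k(t)]}{F_j(t)F_k(t)}\le\varepsilon^{-2}.$$

Put $f=\mathbb EZ$. On $[t_k,t_k+T]$ we have $|F_j(t)-f|\le\beta\gamma_1$, so the hypothesis gives

$$R(t)-1=-\Big(\frac{\bar m}f-1\Big)\Big(\frac1{F_k(t)}-1\Big)+O(\gamma_1).$$

Let $\bar\nu$ be the restriction of $\nu$ to $(t_k,\infty)$, divided by $e^{-\rho(t_k-s)}S(t_k)$. By Lemma 2, its total variation is at most $C$, of which at most $Ce^{-\rho T}$ lies beyond $t_k+T$.

In these units, the modification saves $c$ and adds $\int(R-1)\,d\bar\nu$. It also loses at most $C(\gamma_1+e^{-\rho T})$ in utility by dropping $a_j$. Optimality therefore requires

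$$c\le\Big(\frac{\bar m}f-1\Big)\ell+C(\gamma_1+e^{-\rho T}),\qquad\text{where }\ \ell=\int\Big(\frac1{F_k}-1\Big)d\bar\nu.\tag{7}$$

By Fubini's theorem and Lemma 2,

$$\ell=\int\bar\nu([t,\infty))\,d(1/F_k)(t)\ge0.$$

We also have $\ell\le C\big(1-F_k(t_k+T)+e^{-\rho T}\big)$.

For large $T$ and small $\gamma_1$, (7) gives $(\bar m/f-1)\ell\ge c/2$. Since $f\ge\varepsilon$ and $0\le\ell\le C$, this bounds $\bar m-f$ below by a positive constant. It also gives $\ell\ge c\varepsilon/2$, which bounds $1-F_k(t_k+T)$ below once $T$ is large. ∎

*Proof of Theorem 1.* Take $\alpha,\gamma_1,T$ from Lemma 5. Choose $\gamma\le\min\{\gamma_1/2,\alpha\}$ with $(\alpha-\gamma)\alpha-\gamma\ge\alpha^2/2$, and take $\xi$ from Lemma 4. Let $n$ be a large integer, to be fixed at the end. Suppose that an optimal plan draws very many contacts.

*Selecting contacts.* By Lemma 2, we can pass to a fixed proportion of the draws whose times are at least $T+1$ apart. Color each pair $j<k$ of these draws by $\lfloor F_j(t_k)/\gamma\rfloor$. The number of colors is bounded. By Ramsey's theorem, if the number of draws exceeds a constant $N$ depending on $n$, there are draws $k_1<\dots<k_{2n+1}$ all of whose pairs have the same color.

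Write $r_i=t_{k_i}$. For odd $i\le2n-1$, define

$$U_i=Z_{k_i}(r_{i+1})\in[0,1].$$

We regard these $n$ variables as functions of one and the same path $X\sim\mu$. For odd $i<l$, the coloring gives

$$U_i\ge Z_{k_i}(r_l),\qquad\mathbb E[U_i-Z_{k_i}(r_l)]\le\gamma.\tag{8}$$

*Most pairs are good.* Call a pair of odd indices $i<l\le2n-1$ *good* if both of the following hold:

- $\int_{r_l}^{r_l+T}a_{k_i}\le\gamma$;
- the hypothesis of Lemma 4 holds for $Z=U_i$ on $[s_1,s_2]=[r_l,r_{l+2}]$.

For each $l$, the first condition fails for at most $WT/\gamma$ values of $i$, because $a\le W$. For each $i$, the second fails for at most $1/\xi$ values of $l$, because the decrements of $\mathbb EM_t^2$ over these intervals sum to at most $1$. So at most $Cn$ pairs are not good, with $C$ independent of $n$.

*Good pairs are negatively correlated.* Let $(i,l)$ be good, and let $\bar m$ be given by Lemma 4. That lemma applies to $Y=1-Z_{k_l}(t)$ for every $t\in[r_l,r_{l+1}]$, since $r_{l+1}\le r_{l+2}-1$. By (8), the hypotheses of Lemma 5 hold for $j=k_i$ and $k=k_l$. We conclude that $\bar m-\mathbb EU_i\ge\alpha-\gamma$ and $\mathbb E(1-U_l)\ge\alpha$.

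Using Lemma 4 once more, with $Y=1-U_l$, we get

$$-\operatorname{Cov}(U_i,U_l)=\operatorname{Cov}(U_i,1-U_l)\ge(\bar m-\mathbb EU_i)\,\mathbb E(1-U_l)-\gamma\ge\frac{\alpha^2}2.$$

It follows that

$$0\le\operatorname{Var}\Big(\sum_iU_i\Big)\le n+2Cn-\alpha^2\Big(\binom n2-Cn\Big).$$

This is false for a large enough constant $n$. Hence no optimal plan draws more than $N$ contacts, and Proposition 1 completes the proof. ∎

Theorem 1 assumes neither stationarity nor convergence of the equilibrium. The agents do not know who is immunized and do not internalize their effect on others.

### B. Existence of equilibrium

**Theorem 2.** *For every $c>0$ and $\varepsilon\ge0$, a Nash equilibrium exists.*

*Proof.* We use Glicksberg's theorem [17]. It states that a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point.

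*Laws.* Give paths the $L^1_{\rm loc}$ topology. Let $\mathcal K$ be the set of laws whose expected number of jumps in $(0,t)$ is at most $(\delta+\beta W)t$ for every $t$. This set is convex and weakly compact.

*Plans.* Measure time from the start of the spell. Let $\Pi_K$ be the set of plans with $t_{k+K}\ge t_k+1$, where $t_k=\infty$ for draws that are never made. Use convergence in $[0,\infty]$ for draw times and weak-$*$ convergence for intensities. Then $\Pi_K$ is compact and metrizable.

The integral $\int_0^ta_k(r)X_{s+r}\,dr$ is jointly continuous in $(s,X,a_k)$. Hence $S$ depends continuously on $(s,\mu,\pi)$, locally uniformly in time. For continuous $V_I$, the payoff is continuous in $(s,\mu)$ uniformly over $\Pi_K$. It is upper semicontinuous in $\pi$ because $u$ is concave. So maximizers exist, and the Bellman contraction yields values that are continuous in $(s,\mu)$.

A maximizer has nonnegative continuation value at all times, since it could stop all activity. It therefore makes at most $\bar ue^{\rho+\beta W}/(\rho c)$ draws per unit time. For $K$ above this number, the maximum does not depend on $K$. Truncating plans to finitely many draws shows that it equals the supremum over all plans. Fix such a $K$.

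*Fixed point.* Represent a strategy by $\sigma_0$ together with the measure $e^{-s}ds\,\sigma_s(d\pi)$ on $[0,\infty)\times\Pi_K$. These pairs form a compact convex set $\Sigma$. The best responses to $\mu$ are the strategies carried by the closed set of optimal pairs $(s,\pi)$. They form a nonempty convex set, by measurable selection, and this correspondence has closed graph.

Let $\Phi(\mu,\sigma)\in\mathcal K$ be the path law produced by using $\sigma$ against $\mu$. To see that $\Phi$ is continuous, take a bounded continuous function of the path on $[0,T]$. Expand its expectation according to the number of spells begun before $T$.

Each term integrates a bounded function of $(\mu,s_1,\pi_1,\dots,s_n,\pi_n)$ against a product of the strategy measures. This function is continuous outside the null set where two starting times coincide or one equals $T$. Indeed, recovery times have exponential densities, and the end of a spell has an atomless law that depends continuously on $(s,\mu,\pi)$. The series converges uniformly, because spells begin at rate at most $\delta$.

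The correspondence that sends $(\mu,\sigma)$ to $\{\Phi(\mu,\sigma)\}\times\{\text{best responses to }\mu\}$ thus has a fixed point, which is an equilibrium. ∎

In one range of parameters we can exhibit an equilibrium.

**Theorem 3.** *Let $W\ge2$ be an integer, $(W-1)\beta>\delta$, $\theta_0\in(0,1)$ and $c\ge0$. Suppose that*

$$\bar u-u(a)\ge(W-a)\Big(\frac{\beta\bar u}\rho+c(\rho+\beta W)\Big)\quad\text{for all }a\in[0,W].\tag{9}$$

*Then the loyal strategy is a Nash equilibrium for every $\varepsilon\in[0,1-\theta_0]$. This equilibrium is endemic for $\varepsilon=0$, and its number of infections per capita is asymptotic to $\varepsilon^{1-W}/(W-1)$ as $\varepsilon\downarrow0$.*

*Proof.* Taking $a=0$ in (9) gives $\rho\ge\beta W>\delta$, so $0\le g\le\bar u$.

Fix $s$. Let $S^*$ and $h^*=\beta Wq(s,t)$ belong to the loyal plan, and put

$$D(t)=\int_t^\infty e^{-\rho(r-t)}\frac{S^*(r)}{S^*(t)}\,(\bar u-g(r))\,dr\in[0,\bar u/\rho].$$

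For any other plan, Lemma 1 gives $h\ge\beta a\,q(s,t)$, and hence $h^*-h\le\beta(W-a)$. Differentiating $e^{-\rho(t-s)}S(t)D(t)$ shows that, before draw costs, the other plan gains

$$\int_s^\infty e^{-\rho(t-s)}S\,\big[u(a)-\bar u+(h^*-h)D\big]\,dt$$

over the loyal plan.

At time $t$, at most $W-a(t)$ of the first $W$ draws are still to be made. So the saving in draw costs is at most

$$c\sum_{k\le W}\big(1-e^{-\rho(t_k-s)}S(t_k)\big)\le c(\rho+\beta W)\int_s^\infty e^{-\rho(t-s)}S\,(W-a)\,dt.$$

By (9), the total gain is nonpositive. The remaining claims are Proposition 2. ∎

Condition (9) holds whenever $u$ has positive left slope at $W$, $\rho$ is large enough, and $c$ is then small enough. An example is the linear interpolation of a strictly increasing concave utility of an integer number of links.

### C. Conjectural equilibrium with free contacts

In a conjectural equilibrium [1], agents best respond to the long-run state, and their behavior must bring that state about. Here the long-run state has to include the law of a contact's path.

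**Definition 2.** An *endemic steady state* is a stationary law $\mu$ of the following form. With probability $x\in[\varepsilon,1)$, the path is identically zero. Otherwise it is a stationary alternating renewal process with $\mathrm{Exp}(\delta)$ infected periods and healthy periods of finite mean. The survival function of the healthy periods is a mixture of survival functions of optimal plans against $\mu$.

**Theorem 4.** *Let $c=0$ and $\varepsilon>0$. There is no endemic steady state. The disease-free conjecture, on the other hand, has a best response under which $\theta(t)\to0$ from every initial prevalence.*

*Proof.* For the second claim, use $\lceil W\rceil$ contacts at total intensity $W$ and apply Proposition 1.

For the first, suppose that $\mu$ is an endemic steady state. Since the mean healthy period is finite, some optimal plan, started at $s=0$, has $S(\infty)=0$. Discard contacts whose intensity vanishes almost everywhere. Infinitely many remain, because $F_k\ge\varepsilon$. We will improve this plan.

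*A mixing estimate.* Let $\mathbb E'$ denote expectation given $X\not\equiv0$. Let $Z\in[0,1]$ be determined by $X$ on a bounded interval. Renewal cycles have a density and a finite mean, so the renewal theorem [18] gives $\mathbb E[Z\mid X_r=1]\to\mathbb E'Z$ as $r\to\infty$.

For an intensity $b$ supported on $[T,\infty)$, put $Z_b(t)=e^{-\beta\int_0^tbX}$ and $p(t)=1-\mathbb EZ_b(t)$. We have

$$1-Z_b(t)=\int_0^t\beta b(r)X_r\,e^{-\beta\int_r^tbX}\,dr.$$

Apply regeneration at time $r$ inside this integral. For each $\eta>0$, we find a $T$ such that, for all such $b$ and all $t$,

$$\big|\mathbb E[Z(1-Z_b(t))]-p(t)\,\mathbb E'Z\big|\le\eta\,p(t).\tag{10}$$

*An improvement criterion.* Suppose that a modification preserves $a(t)$ and multiplies $S(t)$ by

$$R(t)=1+\lambda\frac{p(t)}{1-p(t)}+O(\eta)p(t),\qquad\lambda>0.\tag{11}$$

By (2), Fubini's theorem and Lemma 2, it gains at least $(\lambda\Delta-C\eta)\int e^{-\rho t}S\,dp$. For small $\eta$, this is positive unless $b=0$ almost everywhere.

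*Case 1: some contact $j$ has $\int_0^\infty a_j<\infty$.* Put $z=\mathbb E'Z_j(\infty)<1$ and $f=F_j(\infty)=x+(1-x)z$. Then $\lambda=1-z/f>0$.

Choose $T'$ with $\int_{T'}^\infty a_j\le\eta$, and take $T\ge T'$ satisfying (10) for $Z=Z_j(T')$. All sufficiently large $k$ have $\int_0^Ta_k\le\eta$. For such a $k$, transfer the intensity $b=a_k(1-a_j)\mathbf 1_{[T,\infty)}$ from contact $k$ to contact $j$.

By (10), $F_j$ is multiplied by $1-(z/f+O(\eta))p$. The intensity left on $k$ has integral at most $2\eta$, so $F_k$ is divided by $1-(1+O(\eta))p$. Thus (11) holds, and optimality forces $b=0$.

All large $k$ are therefore used only on $[0,T]\cup\{a_j=1\}$, a set of finite measure. The product of their factors $F_k(\infty)$ is positive. Hence $S(\infty)>0$, a contradiction.

*Case 2: every contact has $\int_0^\infty a_j=\infty$.* Under $\mathbb E'$, the covariances of $X$ tend to zero. So $\int_0^ta_jX\big/\int_0^ta_j$ converges in mean square to a positive constant, and $\mathbb E'Z_j(\infty)=0$.

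Let $n=\lceil W\rceil$. Choose $T'$ with $\mathbb E'Z_j(T')\le\eta$ for $j\le n$, and take $T\ge T'$ satisfying (10) for these $n$ variables. Pick $k>n$ with $\int_0^Ta_k\le\eta$, and let $b=a_k\mathbf 1_{[T,\infty)}$, which is nonzero.

Since $\sum_{j\le n}(1-a_j)\ge a_k$, we can distribute $b$ among the first $n$ contacts. By (10), each of their factors is multiplied by a number in $[1-2\eta p/\varepsilon,\,1]$. The factor $F_k$ is divided by $1-(1+O(\eta))p$. So (11) holds with $\lambda=1$, which contradicts optimality. ∎

In [1], the disease-free conjecture defeats itself, because agents who expect no risk form too many links. They still form those links here, but the links come to point at safe agents.

### D. Optimal protection and efficiency

Let $P>0$ be the operator's cost of immunizing a unit mass of agents.

**Corollary 1.**

1. *Under the assumptions of Theorem 1, the long-run cost $\lim_t\theta(t)+P\varepsilon$ equals $P\varepsilon$ in every equilibrium, so it can be made arbitrarily small. Moreover, every healthy agent's continuation value at time $t$ is at least $\bar u/\rho-c\lceil W\rceil-o(1)$ as $t\to\infty$.*
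2. *In the equilibrium of Theorem 3, as $P\to\infty$, the total cost $\int_0^\infty\theta+P\varepsilon$ is asymptotically minimized by $\varepsilon=(\delta P)^{-1/W}$. Its infimum is asymptotic to $\frac W{W-1}\delta^{-1/W}P^{1-1/W}$.*

*Proof.* The first claim of part 1 is Theorem 1. For the second, an agent can draw $\lceil W\rceil$ new contacts at time $t$ and use them at total intensity $W$. It is then ever infected with probability at most $\beta W\int_t^\infty\theta$, which tends to zero.

In part 2, the stated choice has cost $o(P)$, so any nearly optimal $\varepsilon$ tends to zero. Proposition 2 then reduces the problem to minimizing $\varepsilon^{1-W}/(\delta(W-1))+P\varepsilon$. ∎

For comparison, under strong mixing with $W>\delta/\beta$ and no immunization, even a planner who dictates the number of links obtains only $u(\delta/\beta)$ per unit time [1, Proposition 3]. With partner choice and any immunized fraction, selfish agents eventually come within $\rho c\lceil W\rceil$ of $u(W)$ in discounted average payoff.

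## VI. Conclusions

In a homogeneous mean-field link formation game, letting agents keep their partners lowers the herd immunity threshold from $1-\delta/(\beta W)$ to zero. With a small positive cost per contact, this holds in every Nash equilibrium. A small immunization budget then affects the total number of infections, but the epidemic still ends. That number can be large, as Theorem 3 shows.

Several questions remain open. For $c=0$ we have excluded endemic steady states, but not nonstationary equilibria in which the infection persists. The bound $N$ in Theorem 1 comes from Ramsey's theorem and is presumably far from sharp. The proofs rely on regeneration, so they do not cover agents who keep their contact lists through an infection or who differ in permanent ways. They also require perfect immunization and an infinite population.

## References

[1] J. Xu, "Stochastic epidemic networks with strategic link formation," arXiv:1607.05699, 2016.

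[2] P.-Y. Geoffard and T. Philipson, "Disease eradication: Private versus public vaccination," *Amer. Econ. Rev.*, vol. 87, 1997.

[3] C. T. Bauch and D. J. D. Earn, "Vaccination and the theory of games," *Proc. Natl. Acad. Sci. USA*, vol. 101, 2004.

[4] T. C. Reluga, "Game theory of social distancing in response to an epidemic," *PLoS Comput. Biol.*, vol. 6, 2010.

[5] C. D. Olson and T. C. Reluga, "Social distancing equilibria in games under conventional SI dynamics," arXiv:2603.12107, 2026.

[6] U. Maitra, K. Paarporn, and C. Eksin, "SIS epidemic containment under game-theoretic rational learning," arXiv:2610.03173, 2026.

[7] T. Gross, C. J. D. D'Lima, and B. Blasius, "Epidemic dynamics on an adaptive network," *Phys. Rev. Lett.*, vol. 96, 2006.

[8] L. B. Shaw and I. B. Schwartz, "Enhanced vaccine control of epidemics in adaptive networks," *Phys. Rev. E*, vol. 81, 2010.

[9] X.-L. Peng et al., "Prevention of infectious diseases by public vaccination and individual protection," arXiv:1604.03731, 2016.

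[10] S. Chatterjee, D. Sivakoff, and M. Wascher, "The effect of avoiding known infected neighbors on the persistence of a recurring infection process," arXiv:1811.00627, 2018.

[11] J. Fernley, P. Mörters, and M. Ortgiese, "The contact process on a graph adapting to the infection," arXiv:2312.06251, 2023.

[12] K. Dietz and K. P. Hadeler, "Epidemiological models for sexually transmitted diseases," *J. Math. Biol.*, vol. 26, 1988.

[13] J. Greenwood, P. Kircher, C. Santos, and M. Tertilt, "An equilibrium model of the African HIV/AIDS epidemic," *Econometrica*, vol. 87, 2019.

[14] S. Goyal, S. Jabbari, M. Kearns, S. Khanna, and J. Morgenstern, "Strategic network formation with attack and immunization," arXiv:1511.05196, 2015.

[15] T. E. Harris, "A correlation inequality for Markov processes in partially ordered state spaces," *Ann. Probab.*, vol. 5, 1977.

[16] D. Blackwell, "Finite non-homogeneous chains," *Ann. of Math.*, vol. 46, 1945.

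[17] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[18] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
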